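# How much does soft-max boosting boost?

Claude

*Autonomous unpublished manuscript*

**Abstract** Soft-max boosting (sm-boost) runs a functional gradient descent on the expected binary loss of a stochastic classifier. Its gradient is known to vanish, but this does not say how good the classifier is. We ask what training accuracy a weak learning condition guarantees, as a function of the number $K$ of labels, when the algorithm starts from the uniform rule and computes its steps from exact gradients. Fix $\gamma\in(0,1)$. If the weak hypotheses are binary classifiers with weighted error at most $(1-\gamma)/2$, the worst-case limiting accuracy is $K^{\gamma-1}$, up to a factor that lies between $1$ and $4/\pi$ as $K\to\infty$. The number of rounds needed does not depend on the sample size. The order $K^{\gamma-1}$ cannot be improved even if each round selects the best hypothesis of a fixed class on which AdaBoost.MH reaches zero error. If the hypotheses are instead real-valued, and are only required to have cosine at least $\gamma$ with the negative gradient, the accuracy that can be guaranteed in a number of rounds independent of the sample size is of order $1/K$. The constant tends to $(1+\gamma)/(1-\gamma)$ for large $K$ and small learning rates.

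## 1 Introduction

A boosting algorithm is expected to turn hypotheses that are slightly better than guessing into an accurate classifier. The sm-boost algorithm of Geist [4] attempts this without a convex surrogate. It draws its prediction from a soft-max distribution and minimizes the probability of a mistake. Geist proves that the gradient tends to zero, and discusses the quality of the limit informally.

Zero error cannot be promised in general, since sigmoid potentials already lack the boosting property with two labels [3]. This leaves a quantitative question. With $K$ labels, sm-boost starts at accuracy $1/K$. How far above $1/K$ must it get?

For binary weak classifiers with advantage $\gamma$, the answer is a power law: sm-boost multiplies its accuracy by about $K^\gamma$, and in the worst case by no more. For example, a weighted error of $1/4$ in every round yields a worst-case accuracy of order $K^{-1/2}$. For real-valued hypotheses under the cosine condition of [4,6], the gain that can be guaranteed uniformly in the sample size is only a constant factor.

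Sec. 2 defines the setting and reviews earlier work. Sec. 3 treats binary weak classifiers, and Sec. 4 treats real-valued hypotheses. Sec. 5 lists what remains open.

## 2 Problem statement

### 2.1 The algorithm

Let $(x_i,y_i)_{1\le i\le N}$ be a data set with labels in a set $\mathcal Y$ of size $K\ge2$. Write $\mathbb E_N$ for the average over $i$, and $|\cdot|$ for the Euclidean norm on $\mathbb R^{\mathcal Y}$. Score functions carry the inner product
$$\langle\psi,\phi\rangle=\mathbb E_N\sum_y\psi(x_i,y)\phi(x_i,y)$$
and the associated norm $\|\cdot\|$.

A score $\psi$ defines the stochastic rule $g_\psi(y|x)\propto e^{\psi(x,y)}$. Let $\sigma(m)=1/(1+e^{-m})$ and $w=\sigma'$. The function $\ln w$ is 1-Lipschitz. The success probability $p_i$, the *margin* $m_i$ and the *weight* $w_i$ of example $i$ are defined by
$$p_i=g_\psi(y_i|x_i)=\sigma(m_i),\qquad w_i=w(m_i)=p_i(1-p_i).$$

The *accuracy* is $Z=\mathbb E_N\,p_i$, and we set $W=\mathbb E_N\,w_i$. For the binary loss, the risk minimized in [4] is $1-Z$. Its negative functional gradient $a$ takes at example $i$ the values
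$$a_i(y)=p_i\big(\mathbb 1_{\{y=y_i\}}-g_\psi(y|x_i)\big).$$
Note that $\sum_y|a_i(y)|=2w_i$ and $|a_i|\ge w_i$.

Starting from $\psi_0=0$, sm-boost obtains a hypothesis $h_t$ from a weak learner and sets
$$\psi_{t+1}=\psi_t+\alpha\,\frac{\langle a_t,h_t\rangle}{\|h_t\|^2}\,h_t. \tag{1}$$
A subscript $t$ means evaluation at $\psi_t$, and our hypotheses have the opposite sign to those of [4]. The analysis in [4] takes $\alpha=1$. The experiments there take $\alpha=K$ and replace $\langle a_t,h_t\rangle$ by a Monte Carlo estimate. We study (1) with the exact inner product.

**Definition 1** Let $\gamma\in(0,1)$. A run of (1) has *advantage* $\gamma$ if every $h_t$ takes values in $\{-1,+1\}$ and $\langle a_t,h_t\rangle\ge2\gamma W_t$. It has *edge* $\gamma$ if every $h_t$ is a real-valued function with $\|h_t\|>0$ and $\langle a_t,h_t\rangle\ge\gamma\|a_t\|\|h_t\|$.

The first condition is the classical one. It says that $h_t$ has weighted error at most $(1-\gamma)/2$ on the binary problem with targets $\operatorname{sgn}a_i(y)$ and weights $|a_i(y)|$. The second condition comes from [6], and it is the property of the weak learner that the convergence proof of [4] uses.

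### 2.2 Motivation

With two labels, the risk is the sigmoid loss used by Mason et al. [11]. Duffy and Helmbold [3] give conditions under which a potential does or does not yield a booster, in the binary case. Later analyses of non-convex boosting control the decrease of the loss under further assumptions on the weights or on the weak learner [8,12].

The same objective appears in soft-max policy gradient methods. These converge to an optimum when every score is a free parameter [2]. With linear features, Lin et al. [9] give conditions for global convergence. He et al. [7] find the sharp margin above which no example is lost, and compute the lost fraction for sampled updates in a symmetric binary model.

In deep learning, this risk is the mean absolute error up to a factor. It tolerates symmetric label noise [5], but has been observed to underfit on harder multi-class tasks [15]. To our knowledge, no earlier work determines how the accuracy guaranteed by a weak learning condition depends on $K$.

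Our constructions let an adversary move the margins subject to a weighted constraint, a viewpoint taken from drifting games [13].

## 3 Analysis for binary weak classifiers

In this section $0<\alpha\le K$, and $\lambda=\alpha/K$. Let $\tilde g_i$ be the distribution $g_\psi(\cdot|x_i)$ conditioned on the wrong labels. For a $\pm1$-valued hypothesis $h$, define its *speed* at example $i$ by
$$v_i=\sum_{y\ne y_i}\tilde g_i(y)\,\frac{h(x_i,y_i)-h(x_i,y)}2\in[-1,1],$$
and let $G(h)=\mathbb E_N\,w_iv_i$. Then $\langle a,h\rangle=2G(h)$. Advantage $\gamma$ therefore means that $G_t:=G(h_t)\ge\gamma W_t$.

Since $\|h_t\|^2=K$, update (1) raises the labels marked $+1$, relative to those marked $-1$, by
$$u_t=4\lambda G_t .$$
We measure time with
$$\tau_t=\sum_{s<t}u_s,\qquad \ell_t=\tau_t-\ln(K-1).$$
Finally, $\chi$ denotes the perfect hypothesis, equal to $+1$ on the correct label and to $-1$ elsewhere. At any example, $\pm\chi$ has speed $\pm1$ and changes the margin by exactly $\pm u_t$.

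### 3.1 The guarantee

**Lemma 1** Every run with advantage $\gamma$ has the following properties.

1. $0<u_t\le4W_t\le1$, and each margin increases by at most $u_tv_i$ in round $t$. In particular, $p_i\le\sigma(\ell_t)$ at round $t$.
2. $Z_{t+1}-Z_t\ge u_tG_t(1-2\lambda W_t)\ge u_tG_t/2$.
3. $2e^{\ell_T}\ge4\lambda\gamma T/K-\ln K$. In particular, $\tau_t\to\infty$.

*Proof* We drop the index $t$. The bounds on $u$ follow from $0<G\le W\le1/4$. Put $\xi_y=(h(x_i,y_i)-h(x_i,y))/2$. The margin changes by
$$-\ln\sum_{y\ne y_i}\tilde g_i(y)e^{-u\xi_y},$$
which is at most $uv_i$ by Jensen's inequality. This proves the first claim.

The new success probability is $p_i/\sum_yg_\psi(y|x_i)e^{-u\xi_y}$. We have $1/z\ge2-z$ for $z>0$, and $e^{-u\xi}\le\cosh u-\xi\sinh u$ for $|\xi|\le1$. So $p_i$ increases by at least $w_i(v_i\sinh u-\cosh u+1)$. Averaging gives
$$Z_{t+1}-Z_t\ge\sinh u\,\big(G-W\tanh\tfrac u2\big)\ge u\big(G-\tfrac12Wu\big)=uG(1-2\lambda W).$$
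This proves the second claim, and shows that $Z_t\ge1/K$.

By the first claim,
$$W_t\ge(1-\sigma(\ell_t))\,Z_t. \tag{2}$$
Hence $u_t(1+e^{\ell_t})\ge4\lambda\gamma/K$. The quantity $\ell_t+e^{\ell_t}$ increases by at least this much in each round. It starts above $-\ln K$ and never exceeds $2e^{\ell_t}$. ∎

**Theorem 1** Consider a run with advantage $\gamma$ and $0<\alpha\le K$, on any data set. For every $\varepsilon\in(0,1)$ and every
$$T\ge\frac{K^2}{4\alpha\gamma}\Big(\ln K+\frac2\varepsilon\Big),$$
we have
$$Z_T\ \ge\ (1-\varepsilon)\,K^{\gamma-1}\exp\big(-6\alpha K^{\gamma-2}\big).$$

For fixed $\gamma$, the exponential factor tends to one as $K\to\infty$, uniformly in $\alpha\le K$.

*Proof* Fix a round. Write $\Delta Z=Z_{t+1}-Z_t$ and $\rho=uG(1-2\lambda W)/Z$. Lemma 1 gives $\Delta Z\ge\rho Z$ and $uG\le2\Delta Z$. Since $G\le W\le Z$, we also have $\rho\le u\le4\lambda Z$. Therefore
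$$\ln\frac{Z_{t+1}}{Z_t}\ \ge\ \rho-\frac{\rho^2}2\ \ge\ \rho-2\lambda\,\Delta Z\ \ge\ \frac{uG}{Z}-6\lambda\,\Delta Z .$$
By (2) and the concavity of $\ln\sigma$,
$$\frac{uG}Z\ \ge\ \gamma u\,(1-\sigma(\ell_t))\ \ge\ \gamma\ln\frac{\sigma(\ell_{t+1})}{\sigma(\ell_t)} .$$
Sum these inequalities over the rounds. As $Z_0=\sigma(\ell_0)=1/K$, we obtain
$$Z_T\,e^{6\lambda Z_T}\ \ge\ K^{\gamma-1}\sigma(\ell_T)^\gamma .$$
For the stated values of $T$, Lemma 1 gives $e^{\ell_T}\ge1/\varepsilon$, so $\sigma(\ell_T)^\gamma\ge1-\varepsilon$. If $Z_T>K^{\gamma-1}$, there is nothing to prove. Otherwise $6\lambda Z_T\le6\alpha K^{\gamma-2}$, and the bound follows. ∎

The proof explains the exponent. No example can be learned before time $\tau\approx\ln K$. Until then the total weight is comparable to the accuracy, which must therefore grow at exponential rate $\gamma$.

The guarantee also holds under uniform label noise, when the cost is the expected noisy loss. Replacing each label by a uniformly random one with probability $\nu<1$ multiplies the gradient by $1-\nu$ [5]. Th. 1 then applies to the accuracy on the clean labels, with $\alpha$ replaced by $(1-\nu)\alpha$.

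### 3.2 The guarantee is tight within a factor $4/\pi$

Define
$$C_\gamma=\frac{\sin\pi\gamma}{\pi\gamma(1-\gamma)}\ \le\ \frac4\pi .$$
The constructions below split the data into a small group of *leaders* and a *bulk*. All examples of a group are treated alike, after fixing an enumeration of the wrong labels of each example. The leaders are learned first, and their weight then allows the weak learner to give up on the bulk.

We will use the following observation. Suppose that some numbers differ pairwise by at most one, and add $u\in[0,1]$ to the $k$ smallest. They still differ pairwise by at most one. Indeed, differences within each of the two parts are unchanged, and a difference in $[0,1]$ between the parts decreases by $u$.

Call the bulk *balanced* if the scores of its wrong labels differ pairwise by at most one. In that case $\tilde g_i(y)$ is within a factor $e$ of $1/(K-1)$.

**Theorem 2** Let $\gamma\in(0,1)$ and $c>C_\gamma$. For every sufficiently large $K$ and every $\alpha\in(0,K]$, there are a data set and a run with advantage $\gamma$ such that $\lim_tZ_t\le cK^{\gamma-1}$.

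*Proof* Let the leaders form a rational fraction $\mu\le cK^{\gamma-1}$ of the data, with $\mu=(c-o(1))K^{\gamma-1}$. On the leaders we always use $\chi$. Their margin is then $\ell_t$, and their contribution to $W_t$ is $L_t=\mu w(\ell_t)$. Let $b_t$ be the exponential of the bulk margin. The bulk contributes some $B_t\le b_t$ to $W_t$.

On the bulk, we put either sign on the correct label, $+1$ on the $k$ wrong labels with the lowest scores, and $-1$ on the others. This keeps the bulk balanced. As the sign and $k\in\{0,\dots,K-1\}$ vary, the speeds form a grid of $[-1,1]$ that contains both endpoints and has mesh at most $e/(K-1)$. Choose the smallest available speed $v$ such that
$$v\ \ge\ \gamma-(1-\gamma)L_t/b_t .$$
The run has advantage $\gamma$, because
$$G_t-\gamma W_t=(1-\gamma)L_t+(v-\gamma)B_t\ \ge\ (1-\gamma)L_t(1-B_t/b_t)\ \ge\ 0 .$$

Suppose that at some round
$$(1+\gamma)\,b_t\le(1-\gamma)L_t. \tag{3}$$
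Then $v=-1$. So $b_t$ is multiplied by $e^{-u_t}$, while $L_t$ is multiplied by at least $e^{-u_t}$. Thus (3) holds forever. Since $\tau_t\to\infty$, the accuracy tends to $\mu$. It remains to show that (3) is reached.

The substitution $p=\sigma(\ell)$ gives
$$\int_{\mathbb R}e^{-\gamma\ell}w(\ell)\,d\ell=\int_0^1\Big(\frac{1-p}p\Big)^{\gamma}dp=\frac{\pi\gamma}{\sin\pi\gamma}.$$
As $c>C_\gamma$, we can fix $R$ such that
$$c(1-\gamma)\int_{-R}^Re^{-\gamma\ell}w(\ell)\,d\ell>1. \tag{4}$$

Assume that (3) fails in all rounds with $\ell_t\le R$. Put $\gamma_1=\gamma+e/(K-1)$ and $Y_t=b_te^{-\gamma_1\tau_t}$. In these rounds, Lemma 1 and the choice of $v$ give
$$Y_{t+1}\le Y_te^{-z_t},\qquad z_t=u_t(1-\gamma)L_t/b_t\le2u_t .$$
Since $e^{-z}\le1-z+z^2/2$, it follows that
$$Y_t-Y_{t+1}\ \ge\ u_t(1-u_t)(1-\gamma)\,\mu\,w(\ell_t)\,e^{-\gamma_1\tau_t}. \tag{5}$$

In particular $Y_t\le Y_0=1/(K-1)$, so $b_t=O(K^{\gamma-1})$ in these rounds. Hence $u_t\le4(\mu+b_t)=o(1)$, uniformly in $t$ and $\alpha$. Summing (5) over the rounds with $|\ell_t|\le R$ therefore gives a Riemann sum of vanishing mesh, and
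$$\frac1{K-1}\ \ge\ (1-o(1))\,(1-\gamma)\,\mu K^{-\gamma}\int_{-R}^Re^{-\gamma\ell}w(\ell)\,d\ell .$$
For large $K$, this contradicts (4). ∎

### 3.3 Selecting the best hypothesis does not change the order

The weak learner of Th. 2 deliberately returns hypotheses that barely meet the requirement. We now fix a class $\mathcal H$ in advance and select a maximizer of $\langle a_t,h\rangle$ over $\mathcal H$ in every round. This is the exact projection step of [4].

Say that $\mathcal H$ satisfies the *MH condition* if, for every nonnegative weighting of the pairs $(i,y)$, some $h\in\mathcal H$ agrees with $\chi$ on at least a fraction $(1+\gamma)/2$ of the weight. Exact projection then produces a run with advantage $\gamma$. Moreover, AdaBoost.MH reaches zero training error with such a class in $O(\gamma^{-2}\ln(NK))$ rounds [14].

**Theorem 3** For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. For every sufficiently large $K$, there are a data set and a finite class $\mathcal H$ of $\pm1$-valued hypotheses, closed under negation and satisfying the MH condition, on which sm-boost with exact projection has
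$$\lim_tZ_t\le2CK^{\gamma-1}.$$
This holds for every $\alpha\in(0,K]$ and every way of breaking ties.

*Proof* Set $\varphi=\gamma^2/136$ and $\zeta=\min\{\varphi/10,(1-\gamma)/5\}$. Choose $C\ge3$ such that
$$e^2\,(8/\varphi)\sqrt{3/C}\le\zeta. \tag{6}$$
Let $k=\lfloor(1-\gamma)(K-1)\rfloor$ and $\gamma_K=1-k/(K-1)$, so that $\gamma\le\gamma_K<\gamma+1/(K-1)$. The leaders form a rational fraction $\mu\in[CK^{\gamma-1},2CK^{\gamma-1}]$ of the data, and both group sizes are multiples of $2(K-1)$. We take $K$ large enough that $\mu\le1/2$, $\gamma(K-1)\ge3$, $1-\gamma_K\ge(1-\gamma)/2$ and $K\ge\sqrt C$.

*The class.* Give each leader one distinguished wrong label, its *twin*. On the bulk, fix a set $S_0$ of $\lfloor\gamma(K-1)/3\rfloor$ wrong labels. The class consists of the following hypotheses and their negatives.

- For each set $S$ of $k$ wrong labels, the hypothesis $h^S$. On a leader it is $+1$ exactly on the correct label and the twin. On the bulk it is $+1$ exactly on the correct label and on $S$.
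- The hypothesis $h^*$. On a leader it equals $\chi$. On the bulk it is $+1$ exactly on $S_0$.
- The *fillers*, which are all the hypotheses equal to $\chi$ on a fraction $(1+\gamma_K)/2$ of each group and to $-\chi$ on the rest.

The fillers average to $\gamma_K\chi$, so the MH condition holds.

*Comparing hypotheses.* Consider a round before which only hypotheses $h^S$ and $h^*$ have been selected. Let $\tau'\le\tau$ be the time spent on the $h^S$. A leader gives its correct label and its twin the probabilities
$$p=e^\tau/D,\qquad q=e^{\tau'}/D,\qquad\text{where } D=e^\tau+e^{\tau'}+K-2 .$$
Let $\delta=q/(1-p)$. Let $L$ and $B$ be the contributions of the leaders and of the bulk to $W$, so that $\delta L=\mu pq$. For a bulk example $i$, put
$$s=\tilde g_i(S_0),\qquad \beta=e^{m_i}/s,\qquad\Phi=\mu pq/\beta .$$
Thus $\beta$ is the probability of the correct label divided by that of $S_0$, and $B\le\beta$. We have
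$$G(h^S)=(1-\delta)L+(1-\tilde g_i(S))B,\qquad G(h^*)=L-sB. \tag{7}$$

Each filler has $G=\gamma_KW$. A best $S$ consists of $k$ wrong labels with the lowest scores, and it satisfies $1-\tilde g_i(S)\ge\gamma_K$. If $\delta\le2\zeta$, then $1-\delta>\gamma_K$, so this $h^S$ has $G>\gamma_KW$. In that case the selected hypothesis is $h^*$, $-h^*$ or a best $h^S$.

*A state that is never left.* Suppose that $\delta\le2\zeta$ and $\Phi>2$. Then $\delta L>2B$, and (7) shows that $h^*$ is the unique maximizer. Selecting it leaves $\delta$ unchanged, multiplies $\beta$ by $e^{-u}$, and multiplies $L$ by at least $e^{-u}$. Both conditions therefore persist. So $h^*$ is selected forever, and $Z_t\to\mu$.

Call a round *early* if $e^\tau\le\zeta K$. In an early round, $K\le D\le2K$, $\delta\le2\zeta$, and the bulk margin is at most zero. It suffices to show that $\Phi$ exceeds 2 in an early round.

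*First stage: until $\Phi\ge\varphi$.* Consider an early round with $\Phi<\varphi$ before which only best $h^S$ have been selected. The bulk is balanced, so $\gamma/17\le s<\gamma$. This rules out $-h^*$, for which $G<\gamma W$. Moreover,
$$B\ge e^{m_i}/8\ge\gamma\beta/136,$$
so $\delta L<\varphi\beta\le\gamma B$. By (7), this rules out $h^*$. A best $h^S$ is therefore selected again.

In such a round $\tau'=\tau$, and the correct bulk score exceeds the mean wrong score by $\gamma_K\tau\le\gamma\tau+1$. Jensen's inequality gives $\beta\le93e^{\gamma\tau}/(\gamma K)$. Hence
$$\varphi>\Phi\ge\frac{\gamma C}{372}\Big(\frac{e^\tau}K\Big)^{2-\gamma},$$
which implies $e^\tau\le K\sqrt{3/C}$. As $u\le1$, the next round is early by (6). Since $\tau_t\to\infty$, the stage ends at an early round $t_1$ with $\Phi\ge\varphi$ and $e^{\tau_{t_1}}\le eK\sqrt{3/C}$.

*Second stage: until $\Phi>2$.* Selecting $h^*$ or any $h^S$ multiplies $\Phi D^2=\mu e^{\tau+\tau'}/\beta$ by at least $e^u$. As long as the rounds are early and only these hypotheses are selected, we thus have
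$$\Phi\ge\tfrac14\varphi\,e^{\tau-\tau_{t_1}}. \tag{8}$$
This gives $L=\Phi\beta/\delta\ge\varphi\beta/(8\zeta)>B$. So $G(-h^*)<0$, and the selected hypothesis is again $h^*$ or some $h^S$. If $\Phi\le2$, then (8) and (6) show that the next round is early. Since $\tau_t\to\infty$, some early round has $\Phi>2$. ∎

### 3.4 The case of two labels

With two labels, the algorithm can stall in a simpler way. Suppose that the first projection has a unique solution, and that this solution equals $\chi$ or $-\chi$ at each example. All margins then have the same absolute value after the update. Since $w$ is even, the new gradient is a positive multiple of the old one. The same hypothesis is therefore selected forever. Mason et al. [11] noted the corresponding difficulty for the sigmoid loss.

If that hypothesis has error $(1-\gamma)/2$, the limiting accuracy is $(1+\gamma)/2$. As $\alpha\to0$, Th. 1 guarantees $2^{\gamma-1}$. The ratio of these two numbers is below $1.07$, so the power law is nearly exact even for $K=2$.

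## 4 Analysis for real-valued hypotheses

In this section $0<\alpha\le1$, and runs have edge $\gamma$. Let $d_t=\psi_{t+1}-\psi_t$ and $S_t=\langle a_t,d_t\rangle$. From (1),
$$\|d_t\|^2=\alpha S_t,\qquad S_t\ge\gamma\|a_t\|\|d_t\|,\qquad S_t\ge\alpha\gamma^2\|a_t\|^2. \tag{9}$$

The second derivative of $p_i$ in a direction $z\in\mathbb R^{\mathcal Y}$ is
$$p_i''=\sum_yg_\psi(y|x_i)\,(\mathbb 1_{\{y=y_i\}}-p_i)\,(z(y)-\bar z)^2,$$
where $\bar z$ is the mean of $z$ under $g_\psi(\cdot|x_i)$. The range of $z$ is at most $\sqrt2|z|$, so its variance is at most $|z|^2/2$. Therefore
$$|p_i''|\le\min\{\tfrac12,\,4w_i\}\,|z|^2. \tag{10}$$

### 4.1 The guarantee

**Theorem 4** Consider a run with edge $\gamma$ and $0<\alpha\le1$, on any data set. Let $\gamma_\alpha=\gamma(4-\alpha)/(4+\alpha\gamma)$. The accuracy is nondecreasing, and for every $\varepsilon>0$ and $T\ge6K^2/(\alpha\gamma^2\varepsilon^2)$,
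$$Z_T\ \ge\ \frac{1+\gamma_\alpha-\varepsilon}{(1-\gamma_\alpha)K+2\gamma_\alpha}.$$

As $\alpha$ and $\varepsilon$ tend to zero, this says that the odds $Z/(1-Z)$ are multiplied by at least $(1+\gamma)/(1-\gamma)$.

*Proof* Let $\Delta p_i$ be the change of $p_i$ in round $t$. Taylor's formula, (9), (10) and the Cauchy–Schwarz inequality give
$$Z_{t+1}-Z_t\ge\big(1-\tfrac\alpha4\big)S_t,\qquad\mathbb E_N|\Delta p_i|\le\big(\tfrac1\gamma+\tfrac\alpha4\big)S_t. \tag{11}$$
So the accuracy is nondecreasing. Summing over the rounds shows that, at every round,
$$Z_t-\tfrac1K\ge\gamma_\alpha\,\mathbb E_N\big|p_i-\tfrac1K\big| .$$

For $p\in[0,1]$, the number $p-1/K$ is the difference of $p(1-1/K)$ and $(1-p)/K$. The smaller of these two is at most $p(1-p)$. Hence
$$\big|p-\tfrac1K\big|\ge\tfrac1K+\big(1-\tfrac2K\big)p-2p(1-p).$$
Substituting, we get
$$\big((1-\gamma_\alpha)K+2\gamma_\alpha\big)Z_t\ge1+\gamma_\alpha-2KW_t .$$

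Finally, $W_t\le\|a_t\|$, so (9) and (11) give $\sum_tW_t^2\le4/(3\alpha\gamma^2)$. Some $t<T$ therefore has $2KW_t\le\varepsilon$, and $Z_T\ge Z_t$. ∎

### 4.2 The guarantee is tight uniformly in the sample size

For $K=2$, the example of Sec. 3.4 has edge $\gamma$ and attains the limit of this bound as $\alpha,\varepsilon\to0$. Tightness for large $K$ needs a different construction. Moving a very small group of examples costs almost nothing in the norm $\|\cdot\|$. The weak learner can thus release a steady stream of leaders, and use their weight to push all other examples in the wrong direction.

**Theorem 5** Let $\gamma\in(0,1)$, $\alpha\in(0,1]$ and $c>e^{\alpha/4}(1+\gamma)/(1-\gamma)$. There is $K_0$ such that, for every $K\ge K_0$ and every $T$, there are a data set and a run with edge $\gamma$ for which $Z_T\le c/K$.

*Proof* By monotonicity we may assume $T\ge K^2$. We construct the first $T$ rounds. Afterwards one can take $h_t=a_t$. Asymptotic notation refers to $K\to\infty$ and is uniform in $t$ and $T$.

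*Step 1: reduction to margins.* Use hypotheses of the form $h(x_i,y)=f_i(\mathbb 1_{\{y=y_i\}}-1/K)$, with real numbers $f_i$ that are not all zero. The wrong labels of each example then remain equally likely. Put $\kappa=\alpha K/(K-1)$, and call $f_i(w_i-f_i/\kappa)$ the *surplus* of example $i$. We have
$$\langle a,h\rangle=\mathbb E_N\,w_if_i,\qquad\|h\|^2=\tfrac{K-1}K\,\mathbb E_Nf_i^2,\qquad\|a\|^2=\tfrac K{K-1}\,\mathbb E_Nw_i^2 .$$
If the average surplus is zero, update (1) adds exactly $h$, so margin $i$ moves by $f_i$. In that case the cosine between $h$ and $a$ is
$$\kappa^{-1}\big(\mathbb E_Nf_i^2\big/\mathbb E_Nw_i^2\big)^{1/2}. \tag{12}$$

Choose $c'$ strictly between $e^{\alpha/4}(1+\gamma)/(1-\gamma)$ and $c$. Then choose $\gamma'\in(\gamma,1)$ close to $\gamma$, and small $\eta,\epsilon\in(0,\frac12)$, such that
$$F:=(1-\gamma')e^{-\alpha/4-\epsilon}-5\epsilon/\alpha$$
satisfies
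$$c'F>(1+\gamma')(1+\eta)^2,\qquad5\epsilon c'/\alpha<1-\gamma'. \tag{13}$$
Set $\theta=\alpha\gamma'$ and $n_t=K+\theta t$.

*Step 2: the path of a leader.* Define $(M_k)_{k\in\mathbb Z}$ by $M_0=0$ and
$$\delta_k:=M_{k+1}-M_k=\theta w(M_k)+e_k,\qquad e_k=\frac{\epsilon\,\mathbb 1_{\{k<0\}}}{1+M_k^2}.$$
The terms with $k<0$ exist by the intermediate value theorem. The sequence increases from $-\infty$ to $+\infty$, with $\delta_k\le\alpha/4+\epsilon<1$. Summing the increments gives
$$|M_k|(1+M_k^2)\ge\epsilon|k|\qquad\text{for }k<0. \tag{14}$$

Both $w(m)$ and $1/(1+m^2)$ have 1-Lipschitz logarithms. Comparing sums with integrals, we obtain
$$e^{-\alpha/4-\epsilon}\le\sum_k\delta_kw(M_k)\le e,\qquad\sum_k\delta_ke_k\le5\epsilon. \tag{15}$$
In particular $\sum_k\delta_k^2<\infty$. Since $\kappa\ge\alpha$, the surplus of a move from $M_k$ to $M_{k+1}$ lies between
$$(1-\gamma')\delta_kw(M_k)-\delta_ke_k/\alpha\qquad\text{and}\qquad\delta_kw(M_k). \tag{16}$$

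*Step 3: the leaders.* Let $j_0=\lceil\sqrt K\rceil$. For each $j$ with $j_0\le j\le T+j_0$, create a *cohort* that forms a rational fraction $J_j=(1+o(1))c'\theta/n_j^2$ of the data. Together the cohorts have mass at most $(c'+o(1))/K$. The remaining examples form the bulk.

Put $r_t=-\ln(K-1+2t)$. We prescribe the margin of cohort $j$ at round $t$ to be
$$\max\{r_t,\ M_{t-j}\}.$$
By (14), every cohort starts at $r_0=-\ln(K-1)$ when $K$ is large, as $\psi_0=0$ requires.

Call cohort $j$ *active* at round $t$ if $M_{t-j}\ge r_t$. An active cohort moves by $\delta_{t-j}$, which is at least $\theta$ times its weight.

An inactive cohort has $j>t$, and hence $J_j=O(n_t^{-2})$. Its weight is at most $1/n_t$. Its move has absolute value at most $\max\{r_t-r_{t+1},\delta_{t-j}\}$, so its surplus is $O(n_t^{-2}+\delta_{t-j}^2)$. The inactive cohorts therefore contribute
$$O(n_t^{-2})\Big(\frac1K+\sum_{k:\,M_k<r_0}\delta_k^2\Big)=o(n_t^{-2})$$
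to the average surplus.

Let $D_t$ be the contribution of all cohorts to the average surplus. The negative terms in (16) occur only for $j>t$, where $J_j\le(1+o(1))c'\theta/n_t^2$. So (15) gives
$$-\big(5\epsilon c'/\alpha+o(1)\big)\,\theta K^{-2}\le D_t\le O(K^{-2})\qquad\text{for }t<2j_0. \tag{17}$$
For $2j_0\le t<T$, the indices $k=t-j$ of the active cohorts include any fixed window around zero once $K$ is large. On such a window, $J_j=(1+o(1))c'\theta/n_t^2$. Hence
$$D_t\ge\big(c'F-o(1)\big)\,\theta n_t^{-2}\qquad\text{for }2j_0\le t<T. \tag{18}$$

*Step 4: the bulk.* Let the bulk have mass $\nu=1-o(1)$, margin $m$ and weight $q=w(m)$. To make the average surplus zero, we move it by a root of the concave quadratic
$$\Psi(f)=\nu f(q-f/\kappa)+D_t .$$

For $t<2j_0$, take the larger root. As long as $|m-r_0|\le K^{-1/4}$, we have $q=(1+o(1))/K$. Then (13) and (17) give $\Psi(\theta q)>0$. So the larger root exists and exceeds $\theta q$, and it is $O(1/K)$ by (17). By induction, the margin moves by only $O(K^{-1/2})$ during these rounds. At $t=2j_0$ we therefore have
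$$e^m\le Q_t:=(1+\eta)/n_t. \tag{19}$$

For $t\ge2j_0$, take the smaller root. If (19) holds, then $q\le Q_t$, and (13) and (18) give
$$\Psi(-\theta Q_t)\ge D_t-\theta(1+\gamma')Q_t^2>0 .$$
So the smaller root exists and is below $-\theta Q_t$. The new value of $e^m$ is at most $Q_te^{-\theta/n_t}\le Q_{t+1}$, and (19) persists. In both periods, the move of the bulk has absolute value at least $\theta q$.

*Step 5: edge and accuracy.* Outside the inactive cohorts, $|f_i|\ge\theta w_i$. The inactive cohorts contribute $O(K^{-1}n_t^{-2})$ to $\mathbb E_Nw_i^2$. This average is at least a constant multiple of $n_t^{-2}$: for $t<2j_0$ because of the bulk, and afterwards because cohort $t$ has margin zero. By (12), the cosine is at least $\gamma'-o(1)\ge\gamma$.

Finally, since $T\ge K^2$,
$$Z_T\le\sum_jJ_j+Q_T\le(c'+o(1))/K\le c/K .\qquad∎$$

### 4.3 The data set must depend on the horizon

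In Th. 5 the sample size grows with $T$, whereas Th. 2 and Th. 3 concern the limit on a single data set. The next result shows that this difference is necessary. Its proof follows the classical trajectory-length argument for descent methods under an angle condition [1].

**Proposition 1** On a fixed data set, every run with edge $\gamma$ and $0<\alpha\le1$ satisfies $\lim_tZ_t\ge\gamma^2/2$.

*Proof* Here asymptotic notation refers to $t\to\infty$, and constants may depend on the run. By (9) and (11), $a_t\to0$ and $d_t\to0$. So each $p_i$ converges to some $p_i^\infty\in\{0,1\}$. Let $Z_\infty=\mathbb E_N\,p_i^\infty$, $E_t=Z_\infty-Z_t>0$ and $P_t=\mathbb E_N|p_i-p_i^\infty|$.

Since $w_i\to0$, (9) and (10) give
$$E_t-E_{t+1}\ge(\gamma-o(1))\,\|a_t\|\|d_t\|. \tag{20}$$
Each $p_i$ changes by $O(w_i\|d_t\|)$ in round $t$. Hence $P_t-P_{t+1}=O(E_t-E_{t+1})$. Summing to infinity gives $P_t=O(E_t)$.

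It follows that $|m_i|\ge\ln(1/E_t)-O(1)$ for every $i$. Two scores of example $i$ differ by at least $|m_i|-\ln K$, so
$$\|\psi_t\|\ge2^{-1/2}\ln(1/E_t)-O(1).$$

On the other hand, the Cauchy–Schwarz inequality gives
$$E_t\le\mathbb E_N\,p_i^\infty(1-p_i)\le(1+o(1))\sqrt{Z_\infty}\,\|a_t\| .$$
Together with (20), this yields $\|d_t\|\le(\sqrt{Z_\infty}/\gamma+o(1))\ln(E_t/E_{t+1})$. Summing over the rounds,
$$\|\psi_t\|\le\big(\sqrt{Z_\infty}/\gamma+o(1)\big)\ln(1/E_t).$$
Comparing the two bounds on $\|\psi_t\|$ proves the claim. ∎

So an edge does eventually give an accuracy independent of $K$. By Th. 5, for large $K$, no function of $K$, $\gamma$ and $\alpha$ alone bounds the number of rounds this takes.

## 5 Conclusion

With binary weak classifiers of advantage $\gamma$, sm-boost raises the training accuracy from $1/K$ to order $K^{\gamma-1}$, and in the worst case no further. This remains true with exact projection on a class that AdaBoost.MH boosts to zero error. With real-valued hypotheses of edge $\gamma$, the gain guaranteed uniformly in the sample size is a constant factor, which tends to $(1+\gamma)/(1-\gamma)$ for large $K$ and small learning rates.

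Several questions remain open. The asymptotic constant in front of $K^{\gamma-1}$ is only located between $1$ and $C_\gamma$. Th. 5 uses a weak learner that may return any hypothesis with edge $\gamma$, and we have not proved an analogue for exact projection. Finally, our results do not cover general costs or the Monte Carlo learning rate used in the experiments of [4]. Sampling deserves its own analysis, because it can break the symmetry behind the stall of Sec. 3.4. This may help explain the strong performance reported in [4] on the noisy problem of [10].
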